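# The Price of Learning the Sensitivity in Constrained Online Feedback Optimization: Minimax Exponent 9/8 under Slow Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much an Online Feedback Optimization (OFO) controller loses by learning the input-output sensitivity while it enforces hard output limits, e.g., voltage limits. We consider a smooth static plant with one noise-free measurement per sample. The disturbances change the outputs and their sensitivities by $O(\delta)$ per sample, do not react to the controller, and are otherwise arbitrary. The task is to track, from a nearby strictly feasible point, a local optimum that uniformly satisfies quadratic growth and the Mangasarian–Fromovitz condition. The reference is the best controller that knows the model and the present disturbance, and guarantees the limits at the next sample. For small $\delta$, we give a model-free controller that, with high probability over a long horizon, violates no limit and exceeds the average cost of this reference by $O(\delta^{9/8})$, up to logarithms. In comparison, one more sample of delay costs order $\delta$ when drifting limits bind. The controller learns by occasionally applying the two ends of its own next step in random order. We prove that the exponent $9/8$ is optimal over this class of plants, and that it drops to $1$ if the limits must hold with probability one.

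## I. Introduction

Distribution grids with many renewable sources are operated close to their voltage limits, under loads that are neither constant nor fully measured. An AC Optimal Power Flow (AC-OPF) gives the best set-points, but it needs the grid model and all loads. Online Feedback Optimization (OFO) [1], [2] replaces most of this information by output measurements. What it still needs is the sensitivity of the outputs to the inputs.

Picallo, Ortmann, Bolognani and Dörfler [3] proposed to learn this sensitivity during operation, by recursive least squares under a random perturbation of the input. Their analysis postulates that the sensitivity is a random walk observed through a linear equation with independent noise, and it treats voltage limits by a penalty. They ask for an excitation that is tied to the optimization problem. Behind this lies a more basic question: can a controller that learns the sensitivity be as safe and as cheap as one that knows the grid? Safety and learning compete, because a perturbation that pushes against an active limit requires a back-off of the same size.

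Several lines of work address parts of this question. First, [4], [5] perturb the input only as needed to keep a rank condition, and [6] probes a few directions selected with a model. These works do not determine the least possible cost of excitation. Second, zeroth-order methods [7], [8] need no sensitivity. For example, [8] reaches a gradient norm of order $\sqrt\delta$ under a drift $\delta$ per sample. However, they do not enforce unknown output limits at every sample. Finally, [9]–[11] keep all iterates feasible for unknown but fixed constraints. Hamoud, Usmanova and Levy [12] do so for drifting convex constraints, with a loss of order $\sqrt\delta$ per sample against a clairvoyant optimum, but their learner sees the entire functions after each step. To our knowledge, no earlier controller with one measurement per sample is known to match a fully informed one to first order in $\delta$ under hard drifting limits.

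We make four contributions, all for small $\delta$ and under the local regularity conditions of Assumption 1. First, we design an excitation that tests the step the controller is about to take, and does so only when the outcome of this step is too uncertain. Second, we prove for the nonlinear plant that, with high probability, no limit is violated and the average excess cost is $O(\delta^{9/8})$ up to logarithms. We need no convexity, strict complementarity or linear independence of the active constraints. The last point matters in feeders, where neighboring buses have almost parallel voltage limits. Third, for input costs and binding limits, we deduce that the controller is cheaper than any fully informed one that guarantees the limits with data that are one sample older. Fourth, we show that the exponent $9/8$ is optimal, and that the optimal exponent is $1$ when no risk is accepted.

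We use several known ideas. Optimistic decisions with least-squares confidence bounds come from linear bandits [13], and are combined with a safety correction in [11]. Randomization against arbitrary disturbances appears in [14], [15], sampling only under large uncertainty in [16], and quadratic trust-region models in [17]. The square-root stability of minimizers is classical [18]. Our first lower bound uses two-point testing [19] on time blocks, as in [20].

Section II introduces the model and the reference controller. Section III gives the method and its guarantees. Section IV derives the lower bounds from a test case, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries: Grid Model, Secure AC-OPF and Excess Cost

### A. Grid Model

The input $u\in\mathbb R^n$ and the disturbance $d$ determine the output through an unknown map $y=h(u,d)$. The sequence $(d_t)$ is unknown and fixed in advance, so it does not depend on random choices of the controller. The cost at time $t$ is
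$$F_t^0(u)=f(u)+g(h(u,d_t)),$$
with known $f$ and $g$. There are $m$ limits $c_t^i(u)\le0$, each a known function of $t$, $u$ and $h(u,d_t)$. They include output limits, e.g., $y_j-1.06\le0$, and input limits. In one sample, $c^i_t$ changes by at most a known amount $\delta_i\in[0,\delta]$. We set
$$F_t^i=c_t^i+\delta_i,\qquad i=1,\dots,m.$$

At time $t$ a *model-free controller* measures $y_t=h(u_t,d_t)$. It thus obtains the numbers $F^0_t(u_t),\dots,F_t^m(u_t)$, and then chooses $u_{t+1}$. Norms are Euclidean, and $\|x\|_A^2=x^TAx$.

### B. Secure AC-OPF

**Definition 1 (Secure input).** The input $u_{t+1}$ is *secure* if $F_t^i(u_{t+1})\le0$ for all $i\ge1$.

A secure input satisfies the limits at time $t+1$. Any other input violates a limit if $c^i_{t+1}=c_t^i+\delta_i$. Hence, a controller that knows $h$ and $d_t$, and must guarantee the limits, solves
$$\min_u F_t^0(u)\quad\text{s.t.}\quad F_t^i(u)\le0,\ \ i=1,\dots,m,\tag{1}$$
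and applies a solution $u_t^*$ at time $t+1$. This is our reference; it also appears as Algorithm 1 in [12]. Since (1) may be nonconvex, $u_t^*$ denotes a branch of local solutions.

### C. Excess Cost

We measure performance by the gap and its time average,
$$G_t(u)=\max\{F_t^0(u)-F_t^0(u_t^*),\,F_t^1(u),\dots,F_t^m(u)\},$$
$$\bar G(t_1,t_2)=\frac1{t_2-t_1}\sum_{t=t_1}^{t_2-1}G_t(u_{t+1}).$$
For a secure input near $u_t^*$, the gap equals the excess cost in (1).

## III. Online Feedback Optimization with Randomized Step Trials

The controller works in epochs of $N$ rounds. It stores a nominal point $\hat u$, which approximates $u_t^*$, and a retreat direction $p$, which points away from the nearly active limits. Given a large constant $K$, a logarithmic factor $\Lambda$ and a threshold $\epsilon$, its parameters are
$$N=\lceil\delta^{-3/8}\rceil,\quad B=K^2\Lambda\delta,\quad \ell=\sqrt{KB},\quad b_0=\epsilon\ell^2,\quad b_1=\ell^4/\delta.\tag{2}$$
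Here $B$ is a confidence radius, $\ell$ is the maximal step length, and $b_0,b_1$ are a small and a large back-off.

### A. Sensitivity Estimation

Without independent active constraints, $u_t^*$ can move by order $\sqrt{N\delta}$ in an epoch. Therefore, we also learn how the sensitivity depends on $u$. Let $\phi(u)$ collect the $D=n(n+3)/2$ monomials of degree one and two in $u-\hat u_0$, where $\hat u_0$ is the nominal point at the start of the epoch. At time $t$, the regressor of a candidate input $v$ is $\psi(v)=\phi(v)-\phi(u_t)$.

The data of the current epoch are regressors $\psi_k$ and measured differences $\Delta_k^i$, defined below. The estimate is
$$V=\delta^2I+\sum_k\psi_k\psi_k^T,\qquad\hat\theta^i=V^{-1}\sum_k\psi_k\Delta_k^i,\tag{3}$$
and it can be updated recursively. The prediction, the uncertainty and the error width at $v$ are
$$\hat F^i(v)=F_t^i(u_t)+\psi(v)^T\hat\theta^i,\quad\lambda(v)=\|\psi(v)\|_{V^{-1}},\quad w(v)=B(\lambda(v)+\delta^{1/8}).$$

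### B. Excitation by Step Trials

The controller chooses its candidate optimistically:
$$\min_{\|v-u_t\|\le\ell}\hat F^0(v)-w(v)\quad\text{s.t.}\quad\hat F^i(v)\le w(v),\ \ i\ge1.\tag{4}$$
If (4) is infeasible, it takes $v=u_t$.

A *trial* of $v$ applies $u_t+b_1p$ and $v+b_1p$ at times $t+1$ and $t+2$. They are applied in this order if a sign $\xi$ equals $1$, and in the reverse order if $\xi=-1$. The trial adds to (3) the data
$$\psi_k=\psi(v),\qquad\Delta^i_k=\xi\big(F^i_{t+2}(u_{t+2})-F^i_{t+1}(u_{t+1})\big).\tag{5}$$
With a random sign, the effect of the disturbance on $\Delta_k^i$ has zero mean, even during a load ramp.

A *calibration* at a point $a$ computes the retreat direction. It applies the $n$ points obtained by adding $K\delta$ to one coordinate of $a$, and then $a$ itself. Let $\hat g^i$ be the resulting forward-difference gradients, and let $\mathcal I$ contain the indices $i\ge1$ whose value $F^i$ measured at $a$ is at least $-\gamma/2$, with $\gamma$ from Assumption 1. The calibration returns a minimizer $p$ of $\max_{i\in\mathcal I}p^T\hat g^i$ over $\|p\|\le1$, or $p=0$ if $\mathcal I$ is empty.

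**Algorithm 1: One epoch of OFO with step trials**

1. Calibrate at $\hat u+b_1p$ and replace $p$ by the result. Discard the data in (3).
2. Repeat the following round $N$ times, where $t$ is the current time:
   - (a) Compute $v$ from (4).
   - (b) If $\lambda(v)\le1$, set $\hat u=v$. Otherwise *shorten* the step: replace $v$ by a point of the segment $[u_t,v]$ at which $\lambda=1$.
   - (c) If $\lambda(v)\le\epsilon$, apply $u_{t+1}=v+b_0p$. Otherwise run a trial of $v$, update (3), and apply $u_{t+3}=\hat u+b_1p$.

In the *randomized mode*, $\epsilon=\delta^{1/8}$ and the signs are independent and uniform. In the *deterministic mode*, $\epsilon=1/2$, $\xi=1$ and $\Lambda=\log(1/\delta)$.

To start, the controller calibrates at $u_0$ and sets $\hat u=u_0$. Let $J$ be the largest integer with $2^J\delta\le\delta_*$, where $\delta_*$ is given by Theorem 1. For $j=J,\dots,1$, the controller runs one deterministic epoch with $2^j\delta$ in place of $\delta$. We denote by $t_s$ the time at which this start-up ends. Afterwards, it repeats Algorithm 1 in the chosen mode.

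**Remark 1.** An informal count explains (2). In an epoch the sensitivity drifts by $N\delta$, which causes an error $N\delta^{3/2}$ on a step of length $\sqrt\delta$. A statistical error $\epsilon\delta$ requires about $\epsilon^{-2}$ trials, each of cost about $\delta$. The three terms of $N\delta^{3/2}+\epsilon\delta+\delta/(\epsilon^2N)$ balance at $\delta^{9/8}$.

### C. Performance Analysis

**Assumption 1.** There are $L\ge1$ and $\gamma,R\in(0,1]$ such that the following holds for all $t\ge0$, where $\mathcal B_t$ is the closed ball of radius $R$ around $u_t^*$.

- (a) *Smoothness.* Every $F_t^i$, $i\ge0$, is $C^3$ on $\mathcal B_t$, with derivatives of order one to three bounded in norm by $L$.
- (b) *Drift.* On $\mathcal B_t$, $|F^i_{t+1}-F^i_t|\le\delta_i$ and $\|\nabla F^i_{t+1}-\nabla F_t^i\|\le L\delta$ for $i\ge0$, with $\delta_0=\delta$. Moreover, $\|u_{t+1}^*-u_t^*\|\le R/2$.
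- (c) *Mangasarian–Fromovitz condition.* Some unit vector $q_t$ satisfies $q_t^T\nabla F_t^i(u_t^*)\le-\gamma$ for all $i\ge1$ with $F_t^i(u_t^*)\ge-\gamma$.
- (d) *Quadratic growth.* Every $u\in\mathcal B_t$ that is feasible for (1) satisfies $F_t^0(u)-F_t^0(u_t^*)\ge\gamma\|u-u_t^*\|^2$.

For smooth costs and limits, the derivative and drift bounds hold in a grid that stays in a compact region away from singular power flows, if loads and limits change by a small enough multiple of $\delta$ per sample. The last condition in (b) excludes jumps between branches. Part (c) asks that some action, e.g., curtailment, relieves all nearly active limits at once. The controller does not know this action.

**Theorem 1.** There are $K,\delta_*,C_*>0$, depending only on $n,L,\gamma,R$, with the following property. Let Assumption 1 hold with $\delta\le\delta_*$, and let
$$\|u_0-u_0^*\|\le\delta_*,\qquad\max_{i\ge1}F_0^i(u_0)\le-K^2\delta.$$
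Then $t_s\le C_*\delta^{-3/8}$, and:

(a) Let $T\ge1$ and $\beta\in(0,1)$ be such that $\Lambda=\log\frac{(m+1)T}{\beta\delta}$ satisfies $K\Lambda\le\delta^{-1/24}$. In the randomized mode, with probability at least $1-\beta$, every input $u_{t+1}$ with $0\le t<T$ is secure and lies in $\mathcal B_t$, and
$$\bar G(t_1,t_2)\le C_*\Lambda^3\delta^{9/8}$$
for all $t_s\le t_1<t_2\le T$ with $t_2-t_1\ge\delta^{-3/8}$.

(b) In the deterministic mode, every input $u_{t+1}$ is secure and lies in $\mathcal B_t$, and $G_t(u_{t+1})\le C_*\delta\log^2(1/\delta)$ for all $t\ge t_s$.

The proof is in Appendix A.

The number of limits enters only through $\Lambda$. For small $\delta$, the quantities $m$, $T$ and $1/\beta$ may all be as large as $\exp(\delta^{-1/25})$, and the bound in (a) is still $o(\delta)$.

The gap also governs the cost actually paid at time $t+1$. Indeed, for a secure $u\in\mathcal B_t$, Assumption 1(b) and (d) give
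$$\big|F^0_{t+1}(u)-F^0_{t+1}(u_t^*)-G_t(u)\big|\le L\delta\sqrt{G_t(u)/\gamma}\le\tfrac12G_t(u)+\tfrac{L^2\delta^2}{2\gamma}.$$

Now consider a fully informed controller whose decision takes effect one sample later, e.g., because it has to collect the load data. It must keep the margins $2\delta_i$.

**Corollary 1.** In Theorem 1(a), let $g=0$. Suppose that the drifting limits bind, in the sense that (1) has multipliers $\mu_t^i$ at $u_t^*$ with $\sum_i\mu_t^i\delta_i\ge\gamma\delta$ for all $t$. Let $\tilde u_{t+2}\in\mathcal B_t$ be any inputs with $c_t^i(\tilde u_{t+2})\le-2\delta_i$ for all $i\ge1$. Then, on the event and the windows of Theorem 1(a),
$$\frac1{t_2-t_1}\sum_{t=t_1}^{t_2-1}\big(f(\tilde u_{t+2})-f(u_{t+1})\big)\ge\Big(\frac{\gamma^3}{2L^2}-C_*\Lambda^3\delta^{1/8}\Big)\delta.$$

This is also proved in Appendix A. The right side is positive once $\Lambda^3\delta^{1/8}$ is small. In that regime, the model and all load measurements together are worth less than one sample of delay.

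## IV. Test Case

We now show on an analytical test case that both exponents in Theorem 1 are optimal under Assumption 1.

### A. Setup

Let $s=\sqrt\delta/10$ and $\chi_t=(-1)^ts$.

- *Input and cost:* $u=(x,z)\in\mathbb R^2$ and $F_t^0(u)=x^2+z$.
- *Disturbance:* $d_t=(e_t,\nu_t)$, with $|e_t|\le s$, $|e_{t+1}-e_t|\le\delta/8$ and $|\nu_t|\le\delta/8$. We call such a sequence an *instance*.
- *Output limits:* there are two measured outputs with almost parallel limits, and $\delta_1=\delta_2=\delta$:
$$F_t^{1,2}(u)=\pm4s(x-\chi_t)+e_t(x-\chi_{t-1})+\nu_t-z.$$
- *Input limits:* $F_t^{3,4}(u)=\pm x-2s-z$, with $\delta_3=\delta_4=0$.

The controller may know this description, and $u_0$ is any fixed point. The optimum jumps by $2s$ in $x$ at every sample. An error in the sensitivity $e_t$ is multiplied by this jump, while the offset $\nu_t$ masks attempts to measure $e_t$.

### B. Results

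**Theorem 2.** There is an absolute constant $c>0$ such that, for all sufficiently small $\delta$, every instance satisfies Assumption 1 with $L=5$, $\gamma=1/3$ and $R=1$, and the following holds for every model-free controller, randomized or not.

(a) For every window with $t_2-t_1\ge4\delta^{-3/8}$, there is an instance on which $\bar G(t_1,t_2)\ge c\delta^{9/8}$ with probability at least $1/7$.

(b) Suppose that the inputs are secure with probability one on every instance. Then, for every window with $t_2-t_1\ge2\delta^{-1/2}$, there is an instance on which $\bar G(t_1,t_2)\ge c\delta$ with probability one.

The proof is in Appendix B.

Part (b) covers every deterministic secure controller. Hence, an excess cost $o(\delta)$ over the whole class requires both randomization and a positive risk. By Theorem 1, a risk of $\exp(-\delta^{-1/25})$ is enough.

## V. Conclusion and Outlook

Under Assumption 1 and for slow drift, the minimax price of operating without a model is $\delta^{9/8}$ if a very small risk is accepted, and $\delta$ otherwise, both up to logarithms. The estimator needs no rank condition. Apart from a short calibration in each epoch, the controller only tests its own steps.

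These results are asymptotic and concern information rather than computation. The constants are not optimized, problem (4) is nonconvex, and we report no simulations. The lower bounds hold for the class of plants in Assumption 1, and a particular grid may be easier. A convex replacement for (4), sensor noise, plant dynamics and sudden topology changes are not treated here.

## Appendix A: Proofs of Theorem 1 and Corollary 1

The letter $C$ denotes constants that depend only on $n,L,\gamma,R$, and never on $K$. We take $K$ large compared with these finitely many constants. Then we choose $\delta_*\le1/3$ such that $K\log(1/\delta)\le\delta^{-1/24}$ for all $\delta\le\delta_*$. In particular, $\delta\le\delta_*\le K^{-24}$. Let $r=\gamma^2R/(8L^2)$.

### Geometry and calibration

**Lemma 1.**

- (i) If $\|u-u_t^*\|\le r$, then $\|u-u_t^*\|^2\le CG_t(u)$.
- (ii) $|G_{t+1}-G_t|\le C\delta$ on $\mathcal B_t$.
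- (iii) If $k\delta\le K^{-2}$, then $\|u^*_{t+k}-u_t^*\|^2\le Ck\delta$.

*Proof.* Within distance $r'=\gamma R/(2L)$ of $u_t^*$, the constraints in Assumption 1(c) have slope at most $-\gamma/2$ along $q_t$. All other constraints have value at most $-\gamma/2$ there.

For (i), let $b=\max\{0,F_t^1(u),\dots,F_t^m(u)\}\le Lr$. We have $b\le G_t(u)$, by definition if $b>0$ and by Assumption 1(d) if $b=0$. The point $u'=u+2bq_t/\gamma$ is within $r'$ of $u_t^*$, and so it is feasible. Thus $\gamma\|u'-u_t^*\|^2\le G_t(u)+2Lb/\gamma$. Since $\|u-u'\|^2\le Cb$, (i) follows.

For (ii), the point $u'=u_t^*+2\delta q_t/\gamma$ satisfies $F_t^i(u')\le-\delta$ for $i\ge1$. It lies in $\mathcal B_{t\pm1}$ and is feasible at times $t\pm1$. Therefore
$$F^0_{t\pm1}(u^*_{t\pm1})+\gamma\|u'-u_{t\pm1}^*\|^2\le F_t^0(u_t^*)+C\delta.$$
Using both signs, the optimal value changes by at most $C\delta$ per sample. This proves (ii), and also $\|u_{t+1}^*-u_t^*\|\le C\sqrt\delta$.

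For (iii), suppose that $\|u_{t+j}^*-u_t^*\|\le r/2$ for $j<k$. Then $\|u_{t+k}^*-u_t^*\|\le r$, and (ii) gives $G_{t+k}(u_t^*)\le Ck\delta$. By (i), $\|u_{t+k}^*-u_t^*\|^2\le Ck\delta\le r^2/4$, which closes the induction. ∎

We call $p$ *inward at time $t$* if $\|p\|\le1$ and $p^T\nabla F_t^i(u_t^*)\le-\gamma/2$ for all $i\ge1$ with $F_t^i(u_t^*)\ge-\gamma/4$. Within distance $r$ of $u_t^*$, these constraints have slope at most $-\gamma/4$ along $p$, and the others have value at most $-\gamma/8$. Hence, if $0\le b\le1$ and both $u$ and $u+bp$ are within $r$ of $u_t^*$, then
$$\max_{i\ge1}F_t^i(u)\le\frac{\gamma b}8\quad\Longrightarrow\quad\max_{i\ge1}F_t^i(u+bp)\le-\frac{\gamma b}8.\tag{6}$$

**Lemma 2.** Let a calibration at $a$ start at time $t_0$, with $\|a-u_{t_0}^*\|\le1/K$ and $\max_{i\ge1}F_{t_0}^i(a)\le-K^2\delta$. Then its inputs are secure, and its result is inward whenever $0\le(t-t_0)\delta\le K^{-2}$.

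*Proof.* Security follows from $-K^2\delta+LK\delta+n\delta\le0$. By Lemma 1(iii), $\|a-u_t^*\|\le C/K$. The drift changes each difference quotient by at most $n/K$. So $\hat g^i$ and the value measured at $a$ are within $C/K\le\gamma/4$ of $\nabla F_t^i(u_t^*)$ and $F_t^i(u_t^*)$, respectively.

Consequently, $\mathcal I$ contains all $i$ with $F_t^i(u_t^*)\ge-\gamma/4$, and only indices with $F_t^i(u_t^*)\ge-\gamma$. Comparison with $q_t$ gives $p^T\hat g^i\le-3\gamma/4$ on $\mathcal I$. Hence $p$ is inward. ∎

### One epoch

We use the following case of [13, Theorem 1]. Let $\xi_k$ be independent uniform signs. Let $\psi_k\in\mathbb R^D$ and $\omega_k\in[-\delta,\delta]$ be functions of $\xi_1,\dots,\xi_{k-1}$, and let $V_j=\delta^2I+\sum_{k\le j}\psi_k\psi_k^T$. With probability at least $1-e^{-\Lambda}$, for all $j$,
$$\Big\|\sum_{k\le j}\xi_k\omega_k\psi_k\Big\|^2_{V_j^{-1}}\le\delta^2\Big(2\Lambda+\log\frac{\det V_j}{\det V_0}\Big).\tag{7}$$

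**Lemma 3.** Let $\delta\le\delta_*$ and $\log(1/\delta)\le\Lambda\le\delta^{-1/24}/K$. Let an epoch start at time $t_0$ with $\|\hat u-u_{t_0}^*\|\le r$, $G_{t_0}(\hat u)\le10B$ and $p$ inward. The following holds always in the deterministic mode, and with probability at least $1-(m+1)e^{-\Lambda}$ in the randomized mode.

- (i) All inputs $u_{t+1}$ are secure and lie in $\mathcal B_t$. Their gap is at most $Cb_0$ in rounds without a trial, and at most $Cb_1$ otherwise.
- (ii) There are at most $C\Lambda\epsilon^{-2}$ trials.
- (iii) At the final time $t$, we have $\|\hat u-u_t^*\|\le r$ and $G_t(\hat u)\le5B$, and $p$ is inward.

*Proof.* From (2) and $K\Lambda\le\delta^{-1/24}$ we get
$$\ell\le\delta^{7/16},\qquad b_0\le b_1\le\delta^{3/4}\le\ell/2,\qquad \delta^{1/8}\le\epsilon<1.$$

*Step 1: Local model.* The epoch lasts at most $3N+n+1\le C\delta^{-3/8}$ samples. By Lemma 1(iii), a ball $\mathcal N$ of radius $C\delta^{5/16}$ contains the $3\ell$-neighborhoods of all $u_t^*$ in this period. Its diameter is below $r$, so Lemma 1 and (6) apply on all of $\mathcal N$. The initial nominal point lies in $\mathcal N$ by Lemma 1(i).

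Let $\theta^i$ hold the coefficients of $\phi$ in the second-order Taylor polynomial of $F_{t_0}^i$ at $\hat u_0$. Then $\|\theta^i\|\le C$. On $\mathcal N$, the gradients of $F_t^i$ and $\phi^T\theta^i$ differ by at most $L(t-t_0)\delta+L\|u-\hat u_0\|^2\le C\delta^{5/8}$. Shifting the argument by $bp$, with $0\le b\le b_1$, adds at most $L\delta^{3/4}$. Integration along a segment gives
$$\big|F_t^i(v+bp)-F_t^i(u+bp)-(\phi(v)-\phi(u))^T\theta^i\big|\le C\delta^{5/8}\ell\le B\delta^{1/8},\tag{8}$$
whenever $\|v-u\|\le\ell$ and the four points lie in $\mathcal N$.

*Step 2: Trial noise.* Let trial $k$ be decided at time $t$, with points $u'=u_t+b_1p$ and $v'=v+b_1p$. Put $\bar F^i=(F^i_{t+2}+F^i_{t+1})/2$ and $E^i=(F^i_{t+2}-F^i_{t+1})/2$. For either sign, (5) reads
$$\Delta_k^i=\bar F^i(v')-\bar F^i(u')+\xi_k\omega_k^i,\qquad\omega_k^i=E^i(v')+E^i(u').\tag{9}$$
If $u',v'\in\mathcal N$, then $|\omega_k^i|\le\delta$. From the first trial for which this inclusion fails, and after the last trial, we replace $\psi_k$ and $\omega_k^i$ by zero in (7). The induction below shows that the inclusion does not fail.

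Since the disturbances are fixed, $\psi_k$ and $\omega_k^i$ depend only on earlier signs. In the randomized mode, we work on the event that (7) holds for all $i=0,\dots,m$. It has the stated probability.

*Step 3: Induction hypothesis.* Since $10B\le\gamma b_1/8$ and $\gamma b_1/8\ge K^2\delta$, (6) shows that Lemma 2 applies to the calibration. Its inputs are secure and have gap at most $Cb_1$, and the new $p$ is inward throughout the epoch.

We claim that at the start of each round, and at the end of the epoch, all earlier inputs were secure, all earlier points lie in $\mathcal N$, and
$$\|u_t-\hat u\|\le b_1,\qquad G_t(\hat u)\le11B.\tag{10}$$
This holds after the calibration, by Lemma 1(ii). Assume it at the start of a round. Lemma 1(i) gives $\|u_t-u_t^*\|\le\sqrt{CB}+b_1\le\ell$. Hence all points of this round lie in $\mathcal N$. Also $G_t(u_t)\le Cb_1$, and $F_t^i(u_t)\le\delta$ for $i\ge1$, because $u_t$ was secure.

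*Step 4: Counting trials.* All regressors up to and including this round satisfy $\|\psi_k\|\le C\ell\le1$. Therefore
$$\log\frac{\det V}{\det(\delta^2I)}\le D\log(1+N/\delta^2)\le C\Lambda.$$
A trial multiplies $\det V$ by $1+\lambda(v)^2\ge1+\epsilon^2$, and a shortened trial doubles it. So there have been at most $M=C\Lambda\epsilon^{-2}$ trials, and at most $C\Lambda$ shortened ones.

*Step 5: Confidence bound.* By (8) and (9), $\Delta_k^i=\psi_k^T\theta^i+\rho_k^i+\xi_k\omega_k^i$, with $|\rho_k^i|\le C\delta^{5/8}\ell$. For any numbers $a_k$, we have $\|\sum_ka_k\psi_k\|_{V^{-1}}^2\le\sum_ka_k^2$, since $V\succeq\sum_k\psi_k\psi_k^T$. Thus (3) gives
$$\|\hat\theta^i-\theta^i\|_V\le\delta\|\theta^i\|+C\sqrt M\,\delta^{5/8}\ell+\Big\|\sum_k\xi_k\omega_k^i\psi_k\Big\|_{V^{-1}}.$$
As $M\le C\Lambda\delta^{-1/4}$, the second term is at most $CK^{3/2}\Lambda\delta$. The third is at most $C\sqrt\Lambda\,\delta$. This follows from (7) in the randomized mode, and from the bound $\sqrt M\delta$ in the deterministic mode. For large $K$, the sum is at most $B$.

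Together with (8) for $b=0$, this yields $|\hat F^i(v)-F_t^i(v)|\le w(v)$ whenever $\|v-u_t\|\le\ell$. Hence $u_t^*$ is feasible for (4), with objective value at most $F_t^0(u_t^*)$. The minimizer $v$ therefore satisfies
$$G_t(v)\le2w(v).\tag{11}$$

*Step 6: Security and cost.* If $\lambda(v)\le\epsilon$, then (11) gives $G_t(v)\le4B\epsilon\le\gamma b_0/8$. By (6), the input $v+b_0p$ is secure, and its gap is at most $Cb_0$.

If $\epsilon<\lambda(v)\le1$, then (11) gives $G_t(v)\le4B$.

If $\lambda(v)>1$, let $v_\alpha=u_t+\alpha(v-u_t)$ be the shortened point. It exists because $\lambda$ is continuous and $\lambda(u_t)=0$. Since $\phi$ is quadratic, $\|\psi(v_\alpha)-\alpha\psi(v)\|\le C\ell^2$. With $V\succeq\delta^2I$, we obtain $\alpha\lambda(v)\le1+C\ell^2/\delta$. By (11),
$$\alpha G_t(v)\le CB\ell^2/\delta=Cb_1/K.$$
Moreover, smoothness gives, for all $i\ge0$,
$$F_t^i(v_\alpha)\le(1-\alpha)F_t^i(u_t)+\alpha F_t^i(v)+L\ell^2.$$

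Thus, in both trial cases, the point $u_t$, the tested candidate and $\hat u$ all satisfy $G_t\le Cb_1$ and $\max_{i\ge1}F_t^i\le Cb_1/K\le\gamma b_1/8$. By (6), their shifts by $b_1p$ have constraint values at most $-\gamma b_1/8\le-2\delta$ at time $t$. This margin covers the drift up to time $t+2$, so all three inputs are secure. Their gaps are at most $Cb_1$ by Lemma 1(ii).

*Step 7: Closing the induction.* The first part of (10) holds by construction. Every round that is not shortened sets $\hat u$ to a point with gap at most $4B$. By Step 4, at most $C\Lambda$ samples pass without such an update. During this time the gap of $\hat u$ grows by at most $C\Lambda\delta\le B$. This proves (10), and with it (i) and (ii). Since $N>C\Lambda$, at least one round is not shortened. The final gap is therefore at most $5B$, which proves (iii). ∎

### Proof of Theorem 1

Lemma 2 applies to the first calibration. When it ends, $\hat u=u_0$ is within $r$ of the optimum and has gap at most $C\delta_*$. Since $2^J\delta>\delta_*/2$, the first epoch satisfies the hypotheses of Lemma 3. Here we use that Assumption 1 remains true when $\delta$ is increased and the functions $F_t^i$ are kept.

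From one epoch to the next, $B$ falls by a factor of at most two. Thus Lemma 3(iii) supplies the hypotheses of the next epoch. The start-up lasts at most $n+1+C\sum_{j\ge1}(2^j\delta)^{-3/8}\le C\delta^{-3/8}$ samples. Part (b) follows from Lemma 3(i) and $b_1=K^6\Lambda^2\delta$.

For (a), apply Lemma 3 to each randomized epoch, conditionally on the past. At most $T$ epochs start before time $T$, so the failure probability is at most $T(m+1)e^{-\Lambda}\le\beta$. Outside this event, the gaps in each epoch sum to at most
$$CNb_0+C\Lambda\delta^{-1/4}b_1\le CK^6\Lambda^3\delta^{3/4}.$$
Every epoch lasts at least $N$ samples, so a window of length $W\ge\delta^{-3/8}$ meets at most $3W\delta^{3/8}$ epochs. Dividing the total by $W$ proves the claim. ∎

### Proof of Corollary 1

Multiplying the stationarity condition of (1) by $q_t$ gives $\sum_i\mu_t^i\le L/\gamma$. So the Hessian of the Lagrangian has norm at most $2L^2/\gamma$. Let $u=\tilde u_{t+2}$, which satisfies $F_t^i(u)\le-\delta_i$. Taylor's theorem for the Lagrangian and Assumption 1(d) give
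$$G_t(u)-\sum_i\mu_t^i\delta_i\ge-\frac{L^2}\gamma\|u-u_t^*\|^2\ge-\frac{L^2}{\gamma^2}G_t(u).$$
Hence $f(u)-f(u_t^*)=G_t(u)\ge\gamma^3\delta/(2L^2)$. It remains to average and subtract the bound of Theorem 1(a). ∎

## Appendix B: Proof of Theorem 2

### Properties of the test case

Put $u_t^*=(\chi_t,z_t^*)$ with $z_t^*=2e_t\chi_t+\nu_t$. This point is feasible, since $|z_t^*|\le s$ for small $\delta$. With $\eta=x-\chi_t$,
$$F_t^0(u)-F_t^0(u_t^*)=z-z_t^*+2\chi_t\eta+\eta^2,$$
$$\max\{F_t^1(u),F_t^2(u)\}=4s|\eta|+e_t\eta-(z-z_t^*).$$
A feasible point has $z-z_t^*\ge3s|\eta|$, so its excess cost is at least $\eta^2+(z-z_t^*)/3$. This gives Assumption 1(d). Part (c) holds with $q_t=(0,1)$, and (a) is immediate. For $|x|\le2$, the values drift by at most $10s^2+\delta/2\le\delta$ and the gradients by at most $\delta/8$. Since $\|u_t^*\|\le2s$, (b) follows.

Adding the two identities gives the first bound below. Using each of them separately then gives the second. Both hold for every $u\in\mathbb R^2$ and every real $\nu_t$:
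$$\eta^2+s|\eta|\le2G_t(u),\qquad|z-z_t^*|\le5G_t(u).\tag{12}$$

We abbreviate $G_t=G_t(u_{t+1})$ and $\eta_t=x_t-\chi_{t-1}$, so that $\eta_t^2+s|\eta_t|\le2G_{t-1}$. The measurement at time $t$ is equivalent to the single number $o_t=\nu_t+e_t\eta_t$. In terms of it,
$$z_t^*=o_t+e_t(2\chi_t-\eta_t).\tag{13}$$

### Part (a)

Let $N_1=\lfloor\delta^{-3/8}\rfloor$, $\bar e=N_1\delta/8$ and $\Gamma=N_1\bar es/5$. For small $\delta$, we have $2\bar e\le s$. Cover at least half of the window by disjoint blocks of length $4N_1$. On a block with local time $k$, set
$$e_k=S\,\frac\delta8\min\{k,\,4N_1-k\},$$
with an independent uniform sign $S$. Set $e_t=0$ elsewhere. Draw the $\nu_t$ independently with density $\kappa^2$, where
$$\kappa(\nu)=\sqrt{8/\delta}\,\cos(4\pi\nu/\delta)\quad\text{for }|\nu|\le\delta/8,$$
and $\kappa=0$ elsewhere. Every outcome is an instance.

Fix a block, and condition on the random seed of the controller and on the past up to $k=0$. Each $u_k$ is then a function of $o_1,\dots,o_{k-1}$. Let $P^\pm$ be the laws of $o=(o_1,\dots,o_{4N_1-1})$ given $S=\pm1$. Let $G_k^\pm(o)$ be the corresponding gaps, and define
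$$\mathcal E^\pm=\Big\{o:\ \sum_{k=0}^{4N_1-1}G_k^\pm(o)<\Gamma\Big\}.$$

*The sets $\mathcal E^+$ and $\mathcal E^-$ are disjoint.* Let $N_1\le k\le3N_1$, so that $|e_k|\ge\bar e$. If $|\eta_k|\ge s$, then $G_{k-1}^\pm\ge s^2$. Otherwise, the two values of $z_k^*$ in (13) differ by at least $2\bar es$, and (12) gives $G_k^++G_k^-\ge2\bar es/5$. In both cases,
$$G_{k-1}^++G_{k-1}^-+G_k^++G_k^-\ge2\bar es/5.$$
Summing over these $k$ shows that the two block totals add up to at least $2\Gamma$.

*The two laws are close on these sets.* On $\mathcal E^+\cup\mathcal E^-$, (12) gives $\sum_k\eta_k^2<2\Gamma$. Let $\tilde\eta_k=\eta_k$ if $\sum_{j=1}^k\eta_j^2\le2\Gamma$, and $\tilde\eta_k=0$ otherwise. Let $Q^\pm$ be the laws generated by $o_k=\nu_k\pm|e_k|\tilde\eta_k$. Their densities agree with those of $P^\pm$ on $\mathcal E^+\cup\mathcal E^-$.

The affinity of two densities is the integral of the square root of their product. Since $\|\kappa'\|_{L^2}=4\pi/\delta$, two translates of $\kappa^2$ at distance $\tau$ have affinity at least $1-8\pi^2\tau^2/\delta^2$. Here $\tau\le4\bar e|\tilde\eta_k|$. Hence the conditional affinity at step $k$ is at least $1-a_k$, where $a_k=128\pi^2\bar e^2\tilde\eta_k^2/\delta^2$ is determined by the past. On every path,
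$$\sum_ka_k\le\frac{256\pi^2\bar e^2\Gamma}{\delta^2}=\frac{\pi^2N_1^4\delta^{3/2}}{100}<\frac18.$$
Backward induction, with $(1-a)(1-A+a)\ge1-A$ for $0\le a\le A\le1$, shows that $Q^+$ and $Q^-$ have affinity at least $7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$. By disjointness,
$$P^+(\mathcal E^+)+P^-(\mathcal E^-)=Q^+(\mathcal E^+)+Q^-(\mathcal E^-)\le3/2.$$

Each block therefore has total gap at least $\Gamma$ with probability at least $1/4$. A random fraction with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. Applied to the fraction of such blocks, this gives, with probability at least $1/7$,
$$\bar G(t_1,t_2)\ge\frac{\Gamma}{64N_1}\ge c\delta^{9/8}.$$
By averaging, the same holds for some fixed instance. ∎

### Part (b)

Let the true plant have $e_t\equiv0$ and independent $\nu_t$, uniform on $[-\delta/16,\delta/16]$. Put $N_2=\lceil8s/\delta\rceil$, and fix $t\ge N_2$. Consider two alternatives. In them, $e_k$ is zero up to time $t-N_2$, moves linearly to $\pm s$ at time $t$, and then stays constant. Their offsets $\nu_k$ are independent and uniform on $[-\delta/8,\delta/8]$.

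Let $\mathcal A$ be the event that $|x_k|\le4s$ for $t-N_2<k\le t$. On $\mathcal A$, both alternatives satisfy $|e_k\eta_k|\le5s^2\le\delta/16$ for all $k\le t$. Therefore, on $\mathcal A$, the true law of the seed and of $o_0,\dots,o_t$ is absolutely continuous with respect to the law under each alternative. So, almost surely on $\mathcal A$, the input $u_{t+1}$ is secure for both:
$$z_{t+1}\ge o_t+4s|\eta_{t+1}|+s|x_{t+1}-x_t|.$$
For the true plant $z_t^*=o_t$, and $x_{t+1}-x_t=2\chi_t+\eta_{t+1}-\eta_t$. It follows that
$$G_t\ge2s^2-s|\eta_t|\ge2s^2-2G_{t-1}.$$

Outside $\mathcal A$, some $k\in(t-N_2,t]$ has $|x_k|>4s$. The input limits then force $z_k\ge2s$, and so $G_{k-1}\ge s$. In both cases, almost surely,
$$G_t+2G_{t-1}+2s\sum_{k=t-N_2}^{t-1}G_k\ge2s^2.$$
For small $\delta$, we have $sN_2\le1$ and $N_2\le\delta^{-1/2}\le(t_2-t_1)/2$. Summing over $t_1+N_2\le t<t_2$ gives $\bar G(t_1,t_2)\ge s^2/5=\delta/500$ almost surely. By Fubini's theorem, this holds with probability one for some fixed instance. ∎
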